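# THE WORST-CASE RATE OF EVERY DYNAMIC DISCOUNTING SCHEME FOR COUNTERFACTUAL REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual regret minimization (CFR) is the standard method for computing equilibria of large imperfect-information games, and its fastest variants discount the past. Dynamic Discounted CFR (DDCFR) lets a policy choose the discounts at runtime. Its existing guarantees, however, assign a single bound to a whole box of hyperparameters and come with no lower bound. We determine the worst-case exploitability of *every* scheme in DDCFR's action space, up to a constant factor. The rate is governed by one scalar recursion, the *effective memory* of the regrets. Our upper bound holds for arbitrary adaptive policies, with simultaneous or alternating updates. For simultaneous updates, each game size and horizon admits one game on which all policies meet a matching lower bound. We obtain necessary and sufficient conditions for convergence and for the rate $T^{-1/2}$. We also show that the published convergence theorem for DDCFR is false on part of its range, and we give the sharp correction.

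## 1 INTRODUCTION

In an imperfect-information game (IIG), players act without seeing everything that has happened. For two-player zero-sum IIGs, the leading solvers descend from counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Much of their speed comes from giving old iterations less weight, as in CFR+ (Tammelin, 2014) and Discounted CFR (DCFR) (Brown & Sandholm, 2019).

Dynamic Discounted CFR (DDCFR) (Xu et al., 2024a) hands the three discounting exponents $(\alpha_t,\beta_t,\gamma_t)$ to a learned policy. Its convergence theorem asserts an error of order $\Delta|\mathcal I|\sqrt{|\mathcal A|/T}$ whenever the exponents stay in a box, with $\alpha_t\ge1$ required only in the second half of the run. Zhang et al. (2026) allow larger $\gamma_t$ and require $\alpha_t\ge 1$ throughout. These results leave the central questions about dynamic discounting unanswered. They do not say which schemes converge, how quickly a given scheme converges, or whether a well-chosen policy can beat the rate of vanilla CFR.

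We answer these questions through a single quantity. Let $p_t$ be the factor applied to positive regrets on iteration $t$, let $V_t=p_t^2V_{t-1}+1$, and let $w_t$ be the normalized averaging weight. We show that the worst-case exploitability is of order

$$\Delta\sum_{t=1}^T w_t\min\Big\{1,\ |\mathcal I|\sqrt{|\mathcal A|/V_t}\Big\}.$$

The lower bound is the harder half. A policy can watch the run and react to it, so the hard game cannot be fitted to a schedule known in advance. We build a game that adjusts its own difficulty to the memory the policy currently has.

Our contributions are threefold. (i) We prove the upper bound with no restriction on $\alpha_t$, for both update orders, and with a better dependence on the size of shallow games. (ii) We prove a matching self-play lower bound for simultaneous updates, valid for all policies at once. It is tight jointly in the scheme, the horizon, $|\mathcal I|$ and $|\mathcal A|$. (iii) We characterize the convergent schemes, disprove Theorem 1 of Xu et al. (2024a) as stated, and find how long an unrestricted initial phase may last.

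## 2 PRELIMINARY

### 2.1 Notations

All games are finite two-player zero-sum extensive-form games with perfect recall. Player $i$ has **information sets** $\mathcal I_i$ and **utility** $u_i$, whose **range** is $\Delta$. We write $|\mathcal I|=|\mathcal I_1|+|\mathcal I_2|\ge1$, and $|\mathcal A|$ for the largest number of actions at an information set. Let $H_i$ be the largest number of decisions that player $i$ makes in one play, and put

$$H=H_1+H_2\le|\mathcal I|,\qquad L=\sqrt{H|\mathcal I||\mathcal A|}\le|\mathcal I|\sqrt{|\mathcal A|}.$$

The positive and negative parts of a vector are $X^+$ and $X^-$, so that $X=X^+-X^-$. All norms are Euclidean.

### 2.2 Best Response and Nash Equilibrium

The **exploitability** $e_i(\sigma_i)$ is the amount by which $\sigma_i$ falls short of the game value against a best response. The **gap** of a profile is

$$\operatorname{gap}(\sigma)=e_1(\sigma_1)+e_2(\sigma_2)=\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)-\min_{\sigma_2'}u_1(\sigma_1,\sigma_2')\in[0,\Delta].$$

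A profile with gap $\epsilon$ is an $\epsilon$-Nash equilibrium. Conversely, an $\epsilon$-Nash equilibrium has gap at most $2\epsilon$.

### 2.3 Dynamic Discounted CFR

DDCFR starts from $R^0=0$ and the uniform profile $\sigma^1$. Iteration $t$ computes **instantaneous regrets** $r^t(I,a)=v_i^\sigma(I,a)-v_i^\sigma(I)$, defined in Appendix A. With **simultaneous updates**, $\sigma=\sigma^t$. With **alternating updates**, player 2 uses $\sigma=(\sigma_1^{t+1},\sigma_2^t)$ instead. The **cumulative regrets** are

$$R^t(I)=p_tR^{t-1,+}(I)-q_tR^{t-1,-}(I)+r^t(I),\qquad p_t=\frac{(t-1)^{\alpha_t}}{(t-1)^{\alpha_t}+1},\quad q_t=\frac{(t-1)^{\beta_t}}{(t-1)^{\beta_t}+1}. \tag{1}$$

We set $p_1=q_1=\frac12$. We read $\alpha_t=\infty$ as $p_t=1$ and $\beta_t=-\infty$ as $q_t=0$. The strategy $\sigma^{t+1}(I)$ is proportional to $R^{t,+}(I)$, and is uniform if that vector is zero.

The **average strategy** $\bar\sigma^T$ averages the realization plans of $\sigma^1,\dots,\sigma^T$ with weights

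$$w_t=\frac{\hat w_t}{\sum_{k\le T}\hat w_k},\qquad \hat w_t=\prod_{k=2}^t\Big(\frac k{k-1}\Big)^{\gamma_k}.$$

If $\gamma_t\in[0,U]$, the weights are nondecreasing and $w_t\ge(t/T)^Uw_T$. Since they sum to one,

$$\frac{(t/T)^U}{T}\le w_t\le w_T\le\frac{U+1}{T}. \tag{2}$$

### 2.4 Existing Guarantees

Theorem 1 of Xu et al. (2024a) assumes $\beta_t\in[-5,0]$, $\gamma_t\in[0,5]$, $\alpha_t\in[0,5]$ for $t<T/2$, and $\alpha_t\in[1,5]$ for $t\ge T/2$. It asserts, with $U=5$, that $\bar\sigma^T$ is an $\epsilon$-Nash equilibrium for

$$\epsilon=(U+1)\Delta|\mathcal I|\Big(\frac83\sqrt{|\mathcal A|}+\frac2{\sqrt T}\Big)\Big/\sqrt T. \tag{3}$$

Theorem 3.1 of Zhang et al. (2026) states (3) for $\gamma_t\in[0,U]$, $\beta_t\in[-5,0]$, and $\alpha_t\in[1,5]$ throughout. Both analyses concern simultaneous updates. We use neither result.

## 3 THE RATE OF A DYNAMIC DISCOUNTING SCHEME

### 3.1 The Effective Memory

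Fix $U\ge0$. A run is **admissible** if $\alpha_t\ge0$, $\beta_t\le0$ and $\gamma_t\in[0,U]$ for all $t$. Admissibility gives $q_t\le\frac12\le p_t$, and for $U=5$ it includes DDCFR's entire action space. Our bounds concern the exponents actually used in a run. The policy choosing them may be adaptive or randomized, and may know the game and the horizon.

The **effective memory** is defined by $V_0=0$ and

$$V_t=p_t^2V_{t-1}+1=\sum_{k=1}^t\prod_{l=k+1}^tp_l^2\ \in[1,t].$$

Without discounting, $V_t=t$. With $\alpha_t\equiv0$, it stays below $4/3$. For $\ell\ge1$, the **rate functional** is

$$\Phi_T(\ell)=\sum_{t=1}^Tw_t\min\Big\{1,\frac{\ell}{\sqrt{V_t}}\Big\}.$$

It lies between $\min\{1,\ell/\sqrt T\}$ and $1$, and it can be tracked with a constant number of operations per iteration.

### 3.2 Theoretical Analysis

**Theorem 1.** *Run DDCFR for $T$ iterations in any game, with simultaneous or alternating updates. Suppose $\beta_t\le0$ and $\gamma_t\in[0,U]$, and let $\alpha_t\in(-\infty,\infty]$ be arbitrary. Then*

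$$\operatorname{gap}(\bar\sigma^T)\le(3U+8)\,\Delta\,\Phi_T(L).$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n_{\mathcal I}\ge4$, $n_{\mathcal A}\ge6$ and $T\ge1$ be integers, and let $\bar L=n_{\mathcal I}\sqrt{n_{\mathcal A}}$. There is one game with $|\mathcal I|\le n_{\mathcal I}$, $|\mathcal A|\le n_{\mathcal A}$ and $\Delta\le4$ in which every admissible run with simultaneous updates satisfies*

$$\operatorname{gap}(\bar\sigma^T)\ge\frac{c_0}{U+2}\,\Phi_T(\bar L).$$

*Moreover, every convex combination of the iterates $\sigma^1,\dots,\sigma^T$ has gap at least $c_0\min\{1,\bar L/\sqrt T\}$.*

Appendices B and C contain the proofs. Together, the theorems show that for every admissible sequence of exponents, under simultaneous updates,

$$\sup_{|\mathcal I|\le n_{\mathcal I},\ |\mathcal A|\le n_{\mathcal A}}\frac{\operatorname{gap}(\bar\sigma^T)}{\Delta}=\Theta\big(\Phi_T(n_{\mathcal I}\sqrt{n_{\mathcal A}})\big),$$

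with constants depending only on $U$. By the last statement of Theorem 2, no admissible policy improves on the worst-case order $\Delta|\mathcal I|\sqrt{|\mathcal A|/T}$. This remains true if the averaging weights are chosen in hindsight.

### 3.3 The Hard Games

Fix $\theta=10^{-2}$, $\nu=10^{-4}$ and $c=10^{-14}$. We have not tried to optimize these constants. The game $G(N,K,\omega)$ has integer parameters $N,K\ge1$ and a real parameter $0<\omega\le c/\Lambda$, where $\Lambda=N\sqrt K$.

**The actions.** There are six types of action: $1,2,3$ (rock, paper, scissors), $\mathsf g$ (go), $\mathsf b$ (brake) and $\mathsf o$ (opening). Every information set offers one action of type $\mathsf g$ and $K$ copies of each other type.

**The tree.** Each player privately chooses actions until choosing one other than $\mathsf g$, or until $N$ actions have been chosen. Neither player observes the other. Thus each has $N$ information sets, with $5K+1$ actions apiece.

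**The utilities.** Let $M$ be the skew-symmetric matrix on types with entries

$$M_{21}=M_{32}=M_{13}=M_{1\mathsf o}=1,\qquad M_{\mathsf{go}}=2\sqrt K\omega,$$
$$M_{\mathsf gj}=\sqrt K\theta\nu\omega,\qquad M_{\mathsf{bg}}=\sqrt K\omega,\qquad M_{j\mathsf b}=\theta\omega\qquad(j=1,2,3).$$

Entries not determined by these and by skew-symmetry are zero. If $\xi_i$ counts the types chosen by player $i$, then $u_1=\xi_1^\top M\xi_2$. Each player chooses at most one action other than $\mathsf g$. Hence $|u_1|\le1+4\Lambda\omega\le2$, and $\Delta\le4$.

Each type has one role. The opening action is played only on the first iteration, where it moves play away from equilibrium. The rock-paper-scissors cycle keeps the regrets at scale $\sqrt{V_t}$, whatever the policy does. The go action has a small advantage that is collected at each of the $N$ levels. The brake stops the go action from taking over when the memory is long, so the game is still hard if the policy later shortens its memory.

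We write $G_0=G(1,1,c)$. This is a fixed $6\times6$ matrix game.

## 4 CONSEQUENCES

The corollaries below are proved in Appendix D.

### 4.1 Which Schemes Converge

**Corollary 1.** *Fix an infinite admissible sequence of exponents and use simultaneous updates.*

*(a) The gap tends to zero in every game if and only if $\sum_{t\le T}(1-p_t)=o(T)$.*

*(b) The gap is $O(T^{-1/2})$ in every game if and only if $\sum_{t\le T}V_t^{-1/2}=O(\sqrt T)$.*

*(c) In $G_0$, the gap is never $o(T^{-1/2})$.*

*In (a) and (b), the condition is already necessary in $G_0$, and it is also sufficient under alternating updates.*

For example, suppose that $\sum_{t/2<k\le t}(1-p_k)\le B$ for all $t$. Since $p\ge e^{-2(1-p)}$ on $[\frac12,1]$, we get $V_t\ge e^{-4B}t/2$, so (b) applies. A scheme may therefore use $\alpha_t=0$ at all powers of two, $\alpha_t=\frac12$ at all other perfect squares, and $\alpha_t=1$ elsewhere, and still attain the best possible order.

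### 4.2 Comparison to Existing Guarantees

**Corollary 2.** *Use simultaneous updates.*

*(a) Run DDCFR in $G_0$ with $\beta_t=0$, any $\gamma_t\in[0,5]$, $\alpha_t=0$ for $t<T/2$, and $\alpha_t=1$ afterwards. Then $\liminf_{T\to\infty}\operatorname{gap}(\bar\sigma^T)>0$. Hence Theorem 1 of Xu et al. (2024a) is false as stated.*

*(b) Fix $\gamma\ge0$, $n_{\mathcal I}\ge4$ and $n_{\mathcal A}\ge6$, and let $1\le T_0\le T/2$. Consider admissible runs with $\gamma_t\equiv\gamma$ and $\alpha_t\ge1$ for $t>T_0$. The supremum of $\operatorname{gap}(\bar\sigma^T)/\Delta$ over these runs, and over games of at most these sizes, is*

$$\Theta\big((T_0/T)^{\gamma+1}+T^{-1/2}\big).$$

Thus the rate $T^{-1/2}$ survives an unrestricted initial phase exactly when $T_0=O(T^{1-1/(2\gamma+2)})$. The threshold is $\sqrt T$ for $\gamma=0$ and $T^{11/12}$ for $\gamma=5$.

The published proof bounds a *discounted* sum of regrets and then uses that bound in a reweighting lemma that needs the undiscounted sum. When $\alpha_t=0$, most of the first half of the run has exponentially small weight in the discounted sum. It nevertheless keeps a constant share of the average strategy. This does not affect the experimental findings of that paper.

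On the range $\alpha_t\ge1$, the bound (3) is true, and our analysis improves it.

**Corollary 3.** *If $\alpha_t\ge1$, $\beta_t\le0$ and $\gamma_t\in[0,U]$, then under either update order*

$$\operatorname{gap}(\bar\sigma^T)\le(U+1)\Delta\Big(2\sqrt{H|\mathcal I||\mathcal A|}+\frac{H+1}{\sqrt T}\Big)\Big/\sqrt T .$$

This is smaller than (3) in every game. The leading term improves by the factor $\frac43\sqrt{|\mathcal I|/H}$.

## 5 CONCLUSION

The effective memory determines the worst-case rate of every admissible dynamic discounting scheme under simultaneous updates, up to a factor depending only on the bound on $\gamma_t$. It yields exact convergence criteria and a certificate that a learned policy can monitor at runtime. Our upper bound also covers alternating updates, but our lower bound does not. Whether an adaptive policy can beat it under alternation remains open.

## A Reach Probabilities and Counterfactual Values

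The probability of reaching a history $h$ factors as $\pi_i^\sigma(h)\pi_{-i}^\sigma(h)$, where the second factor includes chance. By perfect recall, the first factor is constant on each $I\in\mathcal I_i$, and we call it $\pi_i^\sigma(I)$. Put $\pi^\sigma_{-i}(I)=\sum_{h\in I}\pi_{-i}^\sigma(h)$. Writing $u_i^\sigma(ha)$ for the expected utility from $ha$ onward, the counterfactual values are

$$v_i^\sigma(I,a)=\sum_{h\in I}\pi_{-i}^\sigma(h)u_i^\sigma(ha),\qquad v_i^\sigma(I)=\sum_a\sigma_i(I,a)v_i^\sigma(I,a).$$

We use three standard facts.

**(F1)** $|v_i^\sigma(I,a)-v_i^\sigma(I)|\le\Delta\pi_{-i}^\sigma(I)$.

**(F2)** If $\sigma_i'$ is pure and $\pi_i^{\sigma'}(I)=1$, then $\pi_{-i}^\sigma(I)$ is the probability that $(\sigma_i',\sigma_{-i})$ visits $I$. These probabilities are at most $1$, and their sum over all such $I$ is at most $H_i$.

**(F3)** For every $\sigma_i'$,

$$u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)\big(v_i^\sigma(I,a)-v_i^\sigma(I)\big).$$

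This is the identity behind the decomposition of Zinkevich et al. (2007). To verify it, split $v_i^\sigma(I,a)$ into the values of player $i$'s next information sets and the contribution of plays that end before player $i$ acts again. The sum then telescopes.

## B Proof of Theorem 1

Put $w_0=0$. For any sequence $\psi_t$,

$$\sum_{t=1}^Tw_t\psi_t=\sum_{s=1}^T(w_s-w_{s-1})\sum_{t=s}^T\psi_t, \tag{4}$$

where the coefficients $w_s-w_{s-1}$ are nonnegative and sum to $w_T$. We also use

$$d_t:=\sqrt{V_t}-p_t\sqrt{V_{t-1}}=\frac1{\sqrt{V_t}+\sqrt{V_t-1}}\in\Big[\frac1{2\sqrt{V_t}},\frac1{\sqrt{V_t}}\Big]. \tag{5}$$

*Proof.* Let $\sigma_1',\sigma_2'$ be pure best responses to $\bar\sigma^T$. Define

$$\rho_t=u_1(\sigma_1',\sigma_2^t)-u_1(\tilde\sigma_1^t,\sigma_2')\le\Delta,$$

where $\tilde\sigma_1^t=\sigma_1^t$ for simultaneous updates and $\tilde\sigma_1^t=\sigma_1^{t+1}$ for alternating updates. In the first case, the gap equals $\sum_tw_t\rho_t$. In the second, we must add $\sum_tw_t[u_1(\sigma_1^{t+1},\sigma_2')-u_1(\sigma_1^t,\sigma_2')]$, which is at most $w_T\Delta$ by (4). In both cases,

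$$\operatorname{gap}(\bar\sigma^T)\le\sum_tw_t\rho_t+w_T\Delta. \tag{6}$$

Let $\phi_t=\min\{1,L/\sqrt{V_t}\}$. Call $t$ *marked* if some $k\ge1$ satisfies $V_k\le L^2$ and $k\le t<k+L^2$. The memory grows by at most one per iteration, so a marked time has $V_t<2L^2$ and $\phi_t\ge1/\sqrt2$. An unmarked time has $V_t>L^2$, and hence $Ld_t\le\phi_t$.

Fix $s$ and split $[s,T]$ into maximal marked and unmarked intervals. At marked times, use $\rho_t\le\Delta$. On an unmarked interval starting at $k$, Lemma 2 bounds the sum of the $\rho_t$ by $\Delta\sum\phi_t$ plus an entry cost $\Delta(L\sqrt{V_k-1}+H)$.

The entry cost of the first unmarked interval is at most $\Delta(L\sqrt T+H)$. Each later one starts right after a marked time, so its entry cost is at most $(\sqrt2+1)\Delta L^2$. The marked interval preceding it follows an unmarked time. That marked interval therefore starts at a time with $V\le L^2$ and has at least $L^2$ elements. Spread the entry cost over these elements.

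Each marked time is now charged at most $(2+\sqrt2)\Delta\le5\Delta\phi_t$. Hence

$$\sum_{t=s}^T\rho_t\le5\Delta\sum_{t=s}^T\phi_t+\Delta(L\sqrt T+H).$$

Combining this with (2), (4), (6) and $1\le H\le L$ gives

$$\operatorname{gap}(\bar\sigma^T)\le5\Delta\Phi_T(L)+3(U+1)\Delta L/\sqrt T .$$

If $L\le\sqrt T$, then $L/\sqrt T\le\Phi_T(L)$ and the theorem follows. Otherwise $\Phi_T(L)=1$, and it follows from $\operatorname{gap}\le\Delta$. □

**Lemma 1.** *Let $X'=pX^+-qX^-+Y$, where $p>0$, $q\ge0$ and $\langle X^+,Y\rangle=0$. Then $\langle X'^+,Y\rangle\ge0$, and*

$$p^2\|X^+\|^2+\|X'^+-pX^+\|^2\le\|X'^+\|^2\le p^2\|X^+\|^2+\|Y\|^2 .$$

*Proof.* The upper bound follows from $X'\le pX^++Y$. Put $W=X'^+-pX^+$. Since $\langle X'^+,X^+\rangle\ge\langle X',X^+\rangle=p\|X^+\|^2$, we have $\langle W,X^+\rangle\ge0$. Expanding $\|pX^++W\|^2$ gives the lower bound. Finally, $\langle X'^+,Y\rangle\ge\langle X'^+,W\rangle=\|W\|^2+p\langle X^+,W\rangle\ge0$. □

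**Lemma 2.** *For $1\le s\le t\le T$,*

$$\sum_{k=s}^t\rho_k\le\Delta L\Big(\sqrt{V_s-1}+\sum_{k=s}^td_k\Big)+\Delta H .$$

*Proof.* Regret matching gives $\langle R^{k-1,+}(I),r^k(I)\rangle=0$, so Lemma 1 applies at every information set. Let $\mathcal J$ consist of the information sets $I\in\mathcal I_i$, $i=1,2$, with $\pi_i^{\sigma'}(I)=1$. Let $a_I$ be the action that $\sigma'$ takes at $I$. We claim that

$$\rho_k\le\sum_{I\in\mathcal J}r^k(I,a_I). \tag{7}$$

For simultaneous updates, (F3) gives equality. For alternating updates, (F3) shows that the right side minus the left side is $u_1(\sigma_1^{k+1},\sigma_2^k)-u_1(\sigma^k)$. By (F3) again, it suffices to check that $\langle\sigma_1^{k+1}(I),r^k(I)\rangle\ge0$ for each $I\in\mathcal I_1$. If $R^{k,+}(I)\ne0$, this is Lemma 1. Otherwise Lemma 1 forces $R^{k-1,+}(I)=0$, so the strategy at $I$ is unchanged and the inner product is zero. This proves (7).

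Put $P_k=\sum_{\mathcal J}R^{k,+}(I,a_I)$ and $D_k=\sum_{\mathcal J}R^{k,-}(I,a_I)$. By (F1) and (F2),

$$\sum_{\mathcal J}\|r^k(I)\|^2\le\Delta^2|\mathcal A|H,\qquad\sum_{\mathcal J}|r^k(I,a_I)|\le\Delta H .$$

The first bound and Lemma 1 give $\sum_{\mathcal J}\|R^{k,+}(I)\|^2\le\Delta^2|\mathcal A|HV_k$. By Cauchy–Schwarz, $P_k\le\Delta L\sqrt{V_k}$. The second bound and $q_k\le\frac12$ give $D_k\le2\Delta H$.

By (1), the right side of (7) equals $(P_k-p_kP_{k-1})-(D_k-q_kD_{k-1})$. Summing and dropping nonpositive terms,

$$\sum_{k=s}^t\rho_k\le P_t+\sum_{k=s}^{t-1}(1-p_{k+1})P_k+q_sD_{s-1}\le\Delta L\Big(\sqrt{V_t}+\sum_{k=s}^{t-1}(1-p_{k+1})\sqrt{V_k}\Big)+\Delta H.$$

By (5), the last bracket equals $p_s\sqrt{V_{s-1}}+\sum_{k=s}^td_k$, and $p_s\sqrt{V_{s-1}}=\sqrt{V_s-1}$. □

## C Proof of Theorem 2

Throughout this appendix, updates are simultaneous and $0\le q_t\le\frac12\le p_t\le1$ are arbitrary. Indices $j\in\{1,2,3\}$ are read modulo 3. In $G(N,K,\omega)$, let $\sqrt K\,Y^t_{\mathsf g}$ be the instantaneous regret of $\mathsf g$. Lemma 3 shows that it is the same at all information sets.

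*Proof.* Take $N=\lfloor n_{\mathcal I}/4\rfloor$ and $K=\lfloor(n_{\mathcal A}-1)/5\rfloor$, so that $\Lambda\ge\bar L/26$. Let

$$G'=G(N,K,c/\Lambda),\qquad G''=G\big(N,K,c/\max\{\Lambda,\sqrt T\}\big).$$

By Lemma 3(c), the gap in either game is at least $2\Lambda\sum_tw_tY_{\mathsf g}^t$.

In $G'$, apply Lemma 5(a). By (2) and (4), $\sum_tw_t(F_t-F_{t-1})\ge-(U+1)/\sqrt T$. By (5), $\Lambda\min\{c/\Lambda,d_t\}\ge c\min\{1,\Lambda/\sqrt{V_t}\}$. Therefore

$$\operatorname{gap}_{G'}(\bar\sigma^T)\ge2c^2\Phi_T(\Lambda)-2(U+1)\Lambda/\sqrt T. \tag{8}$$

In $G''$, Lemma 5(b) gives, for arbitrary convex weights,

$$\operatorname{gap}_{G''}\ge2c^2\min\{1,\Lambda/\sqrt T\}. \tag{9}$$

Now let a public fair coin choose between $G'$ and $G''$. The resulting game has $4N\le n_{\mathcal I}$ information sets, $5K+1\le n_{\mathcal A}$ actions, and $\Delta\le4$. The coin halves all regrets. For given exponents, this leaves the strategies in each component unchanged. The gap is the mean of the two component gaps, so

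$$\operatorname{gap}\ge c^2\min\{1,\Lambda/\sqrt T\},\qquad\operatorname{gap}\ge c^2\Phi_T(\Lambda)-(U+1)\Lambda/\sqrt T,$$

where the first inequality holds for arbitrary convex weights.

If $\Lambda\ge\sqrt T$, the first inequality gives $\operatorname{gap}\ge c^2\Phi_T(\Lambda)$. Otherwise it gives $\Lambda/\sqrt T\le\operatorname{gap}/c^2$, and the second then gives $\operatorname{gap}\ge c^4\Phi_T(\Lambda)/(U+2)$. Since $\Phi_T(\Lambda)\ge\Phi_T(\bar L)/26$, both claims hold with $c_0=c^4/26$. □

The first lemma reduces the run in $G(N,K,\omega)$ to a system in five dimensions.

**Lemma 3.** *On each iteration, the regrets of an action depend only on its type, and those of type $\mathsf o$ are nonpositive. Let $X^t=(X_1^t,X_2^t,X_3^t,X_{\mathsf g}^t,X_{\mathsf b}^t)$ list the cumulative regrets of the other types, with that of $\mathsf g$ divided by $\sqrt K$. Let $Y^t$ list the instantaneous regrets in the same way, so that $X^t=p_tX^{t-1,+}-q_tX^{t-1,-}+Y^t$.*

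*(a) For some $\eta_1\in[\frac16,\frac15]$,*

$$X_j^1=\eta_1\big(\mathbf 1_{j=1}+\theta\omega(1-\nu K^{-1/2})\big),\quad X_{\mathsf g}^1=\eta_1\omega(1+3\theta\nu),\quad X_{\mathsf b}^1=\eta_1\omega(K^{-1/2}-3\theta).$$

*(b) Let $t\ge2$, $Q=X^{t-1,+}$ and $S=Q_1+Q_2+Q_3$. If $S>0$, then for some $\eta$ with $1/(S+Q_{\mathsf g}+Q_{\mathsf b})\le\eta\le1/S$,*

$$Y_j^t=\eta(Q_{j-1}-Q_{j+1})+\zeta,\qquad Y_{\mathsf g}^t=\eta\omega(\theta\nu S-Q_{\mathsf b}),\qquad Y_{\mathsf b}^t=\eta\omega(Q_{\mathsf g}-\theta S),$$

*where $\zeta=\eta\omega\theta(Q_{\mathsf b}-\nu Q_{\mathsf g})$. In particular, $\langle Q,Y^t\rangle=0$.*

*(c) For any convex weights $w_t$, each player's average strategy has exploitability at least $\Lambda\sum_tw_tY_{\mathsf g}^t$.*

*Proof.* Suppose that all information sets use the same distribution $\hat\sigma$ over types, as they do initially. Each player's expected count vector is then $\xi=n\hat\sigma$, where $n=\sum_{k<N}\hat\sigma_{\mathsf g}^k$. The opponent's reach probability is $1$ at every information set.

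At a player's $k$th information set, an action of type $a$ has value $(k-1)(M\xi)_{\mathsf g}+(M\xi)_a$, plus the contribution of any later actions. That contribution is a multiple of $\hat\sigma^\top M\xi$, which is zero by skew-symmetry. So the instantaneous regret is $(M\xi)_a$, and the symmetry persists by induction. Row $\mathsf o$ of $M$ is nonpositive, which gives the claim about $\mathsf o$.

On the first iteration, $\xi_{\mathsf g}=\eta_1/K$ and the other five entries of $\xi$ equal $\eta_1=nK/(5K+1)$. Since $1\le n\le1/(1-\hat\sigma_{\mathsf g})$, we have $\eta_1\in[\frac16,\frac15]$. Computing $M\xi$ gives (a).

For (b), put $\eta=nK/(KS+KQ_{\mathsf b}+\sqrt KQ_{\mathsf g})$. Then $\xi_j=\eta Q_j$, $\xi_{\mathsf b}=\eta Q_{\mathsf b}$, $\xi_{\mathsf g}=\eta Q_{\mathsf g}/\sqrt K$ and $\xi_{\mathsf o}=0$. Computing $M\xi$ gives the formulas, and the same bounds on $n$ give those on $\eta$.

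For (c), the game has value zero because its normal form is skew-symmetric. Always playing $\mathsf g$ earns $N(M\xi)_{\mathsf g}=\Lambda Y_{\mathsf g}^t$ against the $t$th iterate. □

The next lemma gives invariants that no policy can break. Define

$$m_t=\|X^{t,+}\|,\quad S_t=\sum_jX_j^{t,+},\quad B_t=\sum_j(X_j^{t,+})^2,\quad E_t=B_t-\frac{S_t^2}3,\quad(x_t,y_t)=\frac{(X_{\mathsf g}^t,X_{\mathsf b}^t)}{\theta m_t}.$$

Here $E_t$ measures how far the rock-paper-scissors regrets are from being equal. Let

$$\Psi(x,y)=x^2+(y^+)^2-1.9x,\qquad\mathcal K=\{(x,y):\Psi(x,y)\le0,\ x-y\le1.8\}.$$

The set $\mathcal K$ is convex and contains the origin. On it, $0\le x\le1.9$, $y^+\le0.95$ and $x^2+(y^+)^2\le3.61$. Consequently,

$$(x_t,y_t)\in\mathcal K\quad\Longrightarrow\quad B_t\ge0.999\,m_t^2\quad\text{and}\quad0.99\le S_t/m_t\le1.74. \tag{10}$$

**Lemma 4.** *For every $t\ge1$:*

*(a) $|Y_{\mathsf g}^t|,|Y_{\mathsf b}^t|\le\omega$, $\ \|Y^t\|^2\le3$, $\ X_{\mathsf b}^{t,-}\le2\omega$, and $\sum_jX_j^{t,-}\le2.002$;*

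*(b) $m_t\ge\sqrt{V_t}/120$;*

*(c) $(x_t,y_t)\in\mathcal K$;*

*(d) $E_t\ge m_t^2/8$.*

*Proof.* Recall that $\omega\le10^{-14}$. For $t=1$, Lemma 3(a) gives (a). It also gives $\eta_1\le m_1\le2\eta_1$, $|y_1|\le x_1\le200\omega$ and $E_1=\frac23\eta_1^2$, which imply (b), (c) and (d).

Let $t\ge2$ and assume the claims at all earlier times. The symbols $m,S,E,x,y$ without a subscript refer to time $t-1$. With $Q,\eta,\zeta$ as in Lemma 3(b), put

$$f=(Q_1,Q_2,Q_3)/S,\qquad(Af)_j=f_{j-1}-f_{j+1},\qquad\kappa=\eta S,\qquad\mu=S/m .$$

By (c) and (10), $Q_{\mathsf g}+Q_{\mathsf b}\le0.0285m$ and $0.99\le\mu\le1.74$. Therefore

$$Y_j^t=\kappa(Af)_j+\zeta,\qquad0.97\le\kappa\le1,\qquad|\zeta|,|Y^t_{\mathsf g}|,|Y^t_{\mathsf b}|\le\omega. \tag{11}$$

The vector $Af$ is orthogonal to $f$ and to $(1,1,1)$, and $\|Af\|^2=3\|f\|^2-1=3E/S^2$. By (d), $S^2/3\le m^2-E\le7E$. Also, a vector in $\mathbb R^3$ with zero sum has an entry at least $1/\sqrt6$ times its norm. Hence

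$$\tfrac17\le\|Af\|^2\le2,\qquad\max_j(Af)_j\ge0.15,\qquad\|Y^t\|^2\le\kappa^2\|Af\|^2+5\omega^2. \tag{12}$$

**Proof of (a).** The bounds on $Y^t$ follow from (11) and (12). Moreover, $\sum_jY_j^{t,-}\le\sum_jf_{j+1}+3\omega\le1.001$. The bounds on the negative parts now follow from $X^{t,-}\le\frac12X^{t-1,-}+Y^{t,-}$.

**Proof of (b).** Call $k$ a *stall* if $\|X^{k,+}-p_kX^{k-1,+}\|<0.02$. Time $1$ is not a stall. We claim that if $t$ is a stall, then

$$\max_jX_j^{t-1,-}>1.8>\max_jX_j^{t,-}. \tag{13}$$

At a stall, $Y_j^t<0.02$ whenever $f_j>0$. By (11) and (12), some entry of $f$ must therefore vanish. Choose $j$ with $f_j>0=f_{j+1}$, and put $\lambda=f_{j-1}=1-f_j$. From $Y_j^t=\kappa\lambda+\zeta<0.02$ we get $\lambda<0.021$. Hence $Y_{j+1}^t=\kappa(1-2\lambda)+\zeta>0.92$.

The stall also requires $X_{j+1}^t=Y_{j+1}^t-q_tX_{j+1}^{t-1,-}<0.02$, so $X_{j+1}^{t-1,-}>1.8$. By (a), the other two negative parts are at most $0.202$ at time $t-1$. They are thus at most $0.101+1.001$ at time $t$. Finally, $X_{j+1}^{t,-}\le1.001$ because $Y^t_{j+1}>0$. This proves (13).

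The same argument applies at earlier times, so no two consecutive times up to $t$ are stalls. Put $W_k=\prod_{l=k+1}^tp_l^2$, so that $V_t=\sum_kW_k$ and $W_{k-1}\ge W_k/4$. Every stall is preceded by a non-stall, so the non-stalls carry at least a fifth of this sum. Iterating the lower bound of Lemma 1 gives

$$m_t^2\ge0.02^2\,V_t/5\ge V_t/120^2.$$

**Proof of (c).** Put $\epsilon=\eta\omega/p_t$. By (b) at time $t-1$, $\epsilon\le2\omega/S\le250\omega\le\nu/8$. Lemma 3(b) gives $(x_t,y_t)=(p_tm/m_t)(x',y')$, where

$$x'=x+\epsilon(\nu\mu-y^+),\qquad y'=\tilde y+\epsilon(x-\mu),\qquad\tilde y=y^+-\frac{q_t}{p_t}y^-\in[y,y^+].$$

By Lemma 1, $p_tm/m_t\le1$. Since $\mathcal K$ is convex and contains the origin, it suffices to show that $(x',y')\in\mathcal K$. Both coefficients of $\epsilon$ have absolute value at most $2$. Also, $y\ge-2\omega/(\theta m)\ge-0.01$.

For the linear constraint,

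$$x'-y'\le x-y+\epsilon\big((1+\nu)\mu-x-y^+\big).$$

If $x-y\le1.77$, the right side is at most $1.77+4\epsilon\le1.8$. Otherwise $x>1.76>(1+\nu)\mu$, so $x'-y'\le x-y\le1.8$.

For the quadratic constraint, $y'\le y^++\epsilon(x-\mu)$ gives

$$\Psi(x',y')\le\Psi(x,y)+2\epsilon\Gamma+8\epsilon^2,\qquad\Gamma=(x-0.95)\nu\mu-y^+(\mu-0.95)\le2\nu-0.04y^+ .$$

If $y^+\ge0.01$ or $x\le0.4$, then $\Gamma\le-\nu/2$, so $\Psi(x',y')\le-\epsilon\nu+8\epsilon^2\le0$. In the remaining case, $0.4<x\le1.81$ and $y^+<0.01$. Then $\Psi(x,y)\le-0.4\cdot0.09+0.0001<-0.03$, so $\Psi(x',y')\le-0.03+4\epsilon\nu+8\epsilon^2<0$.

**Proof of (d).** We have just proved (c), so (10) holds at time $t$. There are three cases.

*Case 1: some $X_j^t\le0$.* Then $S_t^2\le2B_t$, so $E_t\ge B_t/3\ge m_t^2/8$.

*Case 2: all $X_j^t>0$, and some $f_j=0$.* After a cyclic relabeling, $f=(\lambda,1-\lambda,0)$ and

$$(Y_1^t,Y_2^t,Y_3^t)=\kappa\,(\lambda-1,\ \lambda,\ 1-2\lambda)+\zeta\,(1,1,1).$$

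Positivity of $X_1^t$ and $X_3^t$ forces $0<\lambda<1$. Thus $X_j^t=p_tSf_j+Y_j^t$ for $j=1,2$, and

$$\lambda X_2^t\ge\lambda X_2^t-(1-\lambda)X_1^t\ge\kappa\big(\lambda^2+(1-\lambda)^2\big)-\omega\ge\frac\kappa2-\omega,\qquad\lambda X_3^t\le\lambda Y_3^t\le\frac\kappa8+\omega .$$

It follows that $X_3^t\le X_2^t/3$, and so $(X_2^t+X_3^t)^2\le1.6\big((X_2^t)^2+(X_3^t)^2\big)$. By Cauchy–Schwarz, $S_t^2\le2.6B_t$. Hence $E_t\ge\frac2{15}B_t\ge m_t^2/8$.

*Case 3: all $X_j^t>0$ and all $f_j>0$.* Now $(X_j^t)_j=p_tSf+\kappa Af+\zeta(1,1,1)$, and orthogonality gives $E_t=p_t^2E+\kappa^2\|Af\|^2$. By Lemma 1 and (12),

$$m_t^2\le p_t^2m^2+\kappa^2\|Af\|^2+5\omega^2\le8p_t^2E+8\kappa^2\|Af\|^2=8E_t .\qquad\square$$

The last lemma turns these invariants into regret for the go action.

**Lemma 5.** *(a) There are numbers $F_t\in[0,\sqrt t]$, $t\ge0$, such that $Y_{\mathsf g}^t\ge c\min\{\omega,d_t\}+F_t-F_{t-1}$ for all $t\ge1$.*

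*(b) If $\omega\le c/\sqrt T$, then $Y_{\mathsf g}^t\ge c\omega$ for all $t\le T$.*

*Proof.* By Lemma 4(c), $X_{\mathsf g}^t\ge0$ for all $t$. Hence $X_{\mathsf g}^t=p_tX_{\mathsf g}^{t-1}+Y_{\mathsf g}^t$. We first show that

$$X_{\mathsf g}^{t-1}\le6c\sqrt{V_{t-1}}\quad\Longrightarrow\quad Y_{\mathsf g}^t\ge c\omega. \tag{14}$$

For $t=1$, this follows from Lemma 3(a). For $t\ge2$, use the notation of the previous proof. The hypothesis and Lemma 4(b) give $x\le720c/\theta\le\nu^2/10$. Then $\Psi(x,y)\le0$ gives $y^+\le\sqrt{1.9x}\le0.44\nu$. Therefore

$$Y_{\mathsf g}^t=\kappa\omega\theta(\nu-y^+/\mu)\ge\omega\theta\nu/2\ge c\omega.$$

For (a), define $Z_0=0$ and $Z_t=p_tZ_{t-1}+c\min\{\omega,d_t\}$. By (5), $0\le Z_t\le c\sqrt{V_t}$. We prove by induction that $X_{\mathsf g}^t\ge Z_t$. If the hypothesis of (14) holds, the inductive step is immediate. Otherwise $t\ge2$, so $V_t\ge\frac54$ and $p_t\sqrt{V_{t-1}}=\sqrt{V_t-1}\ge\sqrt{V_t/5}$. Since $\omega\le c$,

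$$X_{\mathsf g}^t\ge6c\sqrt{V_t/5}-\omega\ge c\sqrt{V_t}\ge Z_t .$$

Put $F_t=X_{\mathsf g}^t-Z_t\ge0$. Lemmas 1 and 4(a) give $m_t^2\le3V_t$, so $F_t\le1.9\theta m_t\le\sqrt t$. Finally, $Y_{\mathsf g}^t=c\min\{\omega,d_t\}+F_t-p_tF_{t-1}$, and $p_t\le1$.

For (b), Lemma 4(a) and Cauchy–Schwarz give, for $t\le T$,

$$X_{\mathsf g}^t\le\omega\sum_{k\le t}\prod_{l=k+1}^tp_l\le\omega\sqrt{tV_t}\le c\sqrt{V_t}.$$

So (14) applies on every iteration up to $T$. □

## D Proofs of the Corollaries

Note that $\Phi_T(1)=\sum_tw_tV_t^{-1/2}$ and $\Phi_T(1)\le\Phi_T(\ell)\le\ell\,\Phi_T(1)$. By Theorem 1, the gap in any fixed game is $O(\Phi_T(1))$. In $G_0$, inequality (8) reads

$$\operatorname{gap}(\bar\sigma^T)\ge2c^2\Phi_T(1)-2(U+1)/\sqrt T. \tag{15}$$

*Proof of Corollary 1.* (a) By the two bounds above, convergence in every game and convergence in $G_0$ are each equivalent to $\Phi_T(1)\to0$. Put $\chi_T=\frac1T\sum_{t\le T}V_t^{-1/2}$. By (2), for every $\delta\in(0,1)$,

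$$\Phi_T(1)\le(U+1)\chi_T,\qquad\chi_T\le\delta+\delta^{-U}\Phi_T(1).$$

Also, $\chi_T^2\le\frac1T\sum_{t\le T}1/V_t\le\chi_T$. So $\Phi_T(1)\to0$ if and only if $\sum_{t\le T}1/V_t=o(T)$.

Taking logarithms in $V_t(1-1/V_t)=p_t^2V_{t-1}$ and summing gives

$$-\sum_{t=2}^T\log(1-1/V_t)=\log V_T-2\sum_{t=2}^T\log p_t .$$

Here $0\le\log V_T\le\log T$. For $t\ge 2$, both $1/V_t$ and $1-p_t$ lie in $[0,\frac45]$, where $s\le-\log(1-s)\le3s$. Hence $\sum1/V_t=o(T)$ if and only if $\sum(1-p_t)=o(T)$.

(b) Sufficiency follows from $\Phi_T(1)\le(U+1)\chi_T$. Conversely, if the gap in $G_0$ is $O(T^{-1/2})$, then so is $\Phi_T(1)$, by (15). By (2), $\sum_{T/2\le t\le T}V_t^{-1/2}=O(\sqrt T)$. Summing over dyadic blocks gives the condition.

(c) Let $g_t$ be the gap in $G_0$ after $t$ iterations, and put $J_t=\sum_{k\le t}\hat w_kY_{\mathsf g}^k$. By Lemma 3(c), $J_t\le t\hat w_tg_t$. Since $0\le1-\hat w_t/\hat w_{t+1}\le U/t$, summation by parts gives

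$$\sum_{t\le T}Y_{\mathsf g}^t=\frac{J_T}{\hat w_T}+\sum_{t<T}J_t\Big(\frac1{\hat w_t}-\frac1{\hat w_{t+1}}\Big)\le Tg_T+U\sum_{t<T}g_t .$$

By Lemma 5(a) and (5), the left side is at least $c^2\sqrt T$. If $g_t=o(t^{-1/2})$, the right side would be $o(\sqrt T)$, a contradiction. □

*Proof of Corollary 2.* (a) For $t<T/2$ we have $V_t\le\frac43$. By (2), the total weight of these times has lower limit at least $2^{-6}/6$. The claim follows from (15). The schedule satisfies the hypotheses of Theorem 1 of Xu et al. (2024a), whose bound tends to zero.

(b) By Theorems 1 and 2, it suffices to find the order of the largest possible $\Phi_T(1)$. Since $w_t\propto t^\gamma$, the times $t\le T_0$ have total weight $\Theta((T_0/T)^{\gamma+1})$. They contribute at most this weight, and at least $\sqrt3/2$ times it when $\alpha_t=0$ there.

For $t>T_0$ we have $p_t\ge(t-1)/t$, so $V_t\ge\sum_{k=T_0+1}^t(k/t)^2\ge(t-T_0)/3$. By (2), these times contribute $O(T^{-1/2})$. Finally, $\Phi_T(1)\ge T^{-1/2}$ always. □

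*Proof of Corollary 3.* Here $V_t\ge\sum_{k\le t}(k/t)^2\ge(t+3)/4$, so (5) gives $d_t\le2(\sqrt t-\sqrt{t-1})$. Since $d_k\ge\sqrt{V_k}-\sqrt{V_{k-1}}$, we also have $\sqrt{V_s-1}\le\sqrt{V_{s-1}}\le\sum_{k<s}d_k$. Lemma 2 therefore yields

$$\sum_{t=s}^T\rho_t\le2\Delta L\sqrt T+\Delta H$$

for every $s$. Now apply (4), (6) and (2). □

## E Related Work

The closest results are the two guarantees in Section 2.4, both of which follow the analysis of DCFR by Brown & Sandholm (2019). Xu et al. (2024b) prove upper bounds for CFR+ with two weighting sequences, provided that the regret weights grow at least as fast as the averaging weights. Greedy Weights (Zhang et al., 2022) chooses a common weight for regrets and averages at runtime. Predictive variants of regret matching attain the rate $1/T$ in matrix games (Zhang et al., 2025; Nguyen et al., 2026). They change the regret update itself, so they are consistent with Theorem 2.

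Our upper bound builds on several known ideas. The quadratic potential is that of Hart & Mas-Colell (2000). Reweighting by summation by parts comes from Tammelin et al. (2015) and Brown & Sandholm (2019), and the bound on negative regrets comes from the latter. The treatment of alternation adapts Burch et al. (2019). Lemma 1 is a discounted form of the norm monotonicity stated, for example, by Zhang et al. (2025, Lemma 3.1). Replacing $|\mathcal I|$ by a smaller structural quantity was done for undiscounted CFR by Lanctot et al. (2009) and Zhou et al. (2018).

On the side of lower bounds, Lee et al. (2021) use symmetric rock-paper-scissors to show that the last iterates of CFR and simultaneous CFR+ diverge. Bailey & Piliouras (2019) and Lazarsfeld et al. (2025) track the growth of an energy along similar cycles for gradient descent and fictitious play. Farina et al. (2023) observe slow self-play convergence of regret matching variants numerically. Our cycling component is in the spirit of these works. To our knowledge, the go-and-brake construction, the invariants that hold for every policy, and the resulting two-sided characterization are new.
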